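\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title[Burke's theorem for coupled servers]{Burke's theorem for queues served only while their source is idle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine which stable, stationary and ergodic inputs are reproduced by a unit-rate exponential server that may work only while the server feeding it is off. If the server switches off at its first service attempt on an empty queue, they form a two-parameter family of interrupted Poisson streams. If it switches off as soon as its queue is empty, there are none, and for every stable input of rate below $1/2$ the mean delay in a line of $n$ such servers is at least of order $n^{3/2}/\log n$. The results are applied to a tandem queue for dynamic instability of microtubules.
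\end{abstract}

\maketitle

\section{Introduction}

An arrival process is a \emph{fixed point} of a queue if the stationary departure process has the same law. Burke's theorem \cite{Burke} says that a Poisson process is a fixed point of any exponential server that can keep up with it. There are no other stationary ergodic fixed points \cite{Anantharam}, and a long line of exponential servers makes any ergodic input below capacity approximately Poisson \cite{MountfordPrabhakar}. For the existence of fixed points under general service times, see \cite{MairessePrabhakar}.

Bauer \cite{Bauer} considers two servers in tandem, the second of which works only while the first is idle. The length of the second queue at the ends of these idle periods satisfies
\begin{equation}\label{E:lindley}
Z_{k+1}=\max(0,Z_k+N_{k+1}-M_{k+1}).
\end{equation}
Here $N_k$ counts the customers delivered in a busy period of the first server, and $M_k$ the service opportunities in the following idle period. Since $M_k$ is geometric, he obtains a Khintchine-Pollaczek formula for the limit law of $Z_k$.

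In this paper we ask what comes out of the second queue. Its input consists of a stream of customers together with an on-off signal, and so does its output. The output can therefore be fed to a third server obeying the same rule, and so on. Is there a Burke theorem for this operation?

The answer turns on a detail which \eqref{E:lindley} does not see, namely the moment at which a server with an empty queue counts as idle. Let the service opportunities be the rings of a Poisson clock of rate one. A \emph{prompt} server switches off when its last customer leaves. A \emph{lingering} server stays on until its clock rings once more and it finds nobody to serve. Among stable, stationary and ergodic inputs, with customers and switches occurring at finite positive rates, we prove the following.

The fixed points of a lingering server are exactly these streams: the signal is a Markov chain which switches on at rate $u>0$ and off at rate $u+1-\eta$, where $0<\eta<1$, and customers arrive at rate $\eta$ while it is on (Theorems \ref{T:burke} and \ref{T:unique}). A line of $n$ lingering servers fed by such a stream has a product form, and its mean delay is $2n/(1-\eta)$.

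A prompt server has no fixed point. For every stable input of rate below $1/2$, which is the capacity of the line, the mean delay in $n$ prompt stations is at least a constant times $n^{3/2}/\log n$ (Theorem \ref{T:prompt}). So for the streams above, letting each server block its successor a little longer than necessary lowers the order of growth of the delay.

\subsection{Motivation}

The tandem queue of \cite{Bauer} is a model of a microtubule. The first queue is the protective cap. The second is the body of the polymer, which shortens only when the cap is gone. The customary phenomenological description of dynamic instability is simpler: growth and shrinkage alternate according to a two-state Markov chain \cite{Hill,DL}. A queue fed by one of our fixed points is a polymer of this kind, with rates satisfying
\begin{equation}\label{E:rates}
\text{growth}+\text{catastrophe}=\text{shrinkage}+\text{rescue}.
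\end{equation}
No Markov property is assumed in Theorem \ref{T:unique}. Thus two-state dynamic instability has the same standing for the lingering server that the Poisson process has for the ordinary exponential server.

\subsection{Further motivation}

If time is slotted and each service takes exactly one slot, a prompt station is the carrier of the box-ball system \cite{TS}. For that system a two-state Markov input with density below $1/2$ is a fixed point. This result and its fluid version go back to Hambly, Martin and O'Connell \cite{HMO}, see also \cite{CS}, and they are the closest relatives of Theorem \ref{T:burke}. Other output theorems with two-parameter families of inputs are in \cite{DMO,Martin}. The box-ball system conserves the number of solitons of every size and has many further fixed points \cite{CS,FNRW}. Our results show what is left of this abundance when service times are random: two parameters, or nothing.

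Uniqueness proofs for ordinary queues usually rest on monotone couplings. These are not available here, since an extra customer prolongs the work of one server, which holds back the next and may release the one after that. We use entropy production instead. The idea comes from Holley and Stroock \cite{HS}, and was applied to randomly perturbed Hamiltonian systems in \cite{FFL}. For entropy in connection with fixed points of queues, see \cite{PG}. Unbounded queues in a long line below capacity are also known under back-pressure control \cite{Stolyar}, where a server is blocked from downstream.

\subsection{Structure of this paper}

Section \ref{S:pre} defines the model and proves a bound on the entropy production of a line. The bound holds for both kinds of server and needs no moment assumptions on the queues. In section \ref{S:linger} we find the fixed points of the lingering server, and in section \ref{S:prompt} we treat the prompt server. Section \ref{S:example} returns to the microtubule and records two questions that we leave open.

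\section{Preliminaries}\label{S:pre}

A \emph{stream} is a stationary ergodic pair $S=(a,D)$ on the time axis $\mathbb R$. Here $a(t)\in\{0,1\}$ is right-continuous, and $D$ is a simple point process whose points $t$ all satisfy $a(t-)=1$. We call the stream \emph{on} when $a=1$. Let $\lambda$ be the intensity of $D$, let $c$ be the intensity of the switches from $0$ to $1$, and let $\rho=P(a(0)=1)$. We always assume $0<\lambda,c<\infty$. The stream is \emph{stable} if
\[
\lambda<1-\rho.
\]

A \emph{station} fed by $S$ has a queue $Q$ and a clock, which is a Poisson process of rate one independent of $S$. The queue increases by one at each point of $D$. It decreases by one at each ring at which $a=0$ and $Q>0$. If $S$ is stable, Loynes' construction \cite{Loynes} gives a unique stationary version of $Q$. It is a function of the past of $S$ and of the clock, and its departure process $D'$ has intensity $\lambda$.

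The state $a'$ of the server is defined in one of two ways.
\begin{itemize}
\item A \emph{prompt} server is on if and only if $a=0$ and $Q>0$.
\item A \emph{lingering} server switches on whenever $S$ switches off. It then stays on until either $S$ switches on, or its clock rings while the queue is empty.
\end{itemize}
In both cases the \emph{output} $S'=(a',D')$ is a stream. It is ergodic because the product of an ergodic flow and a mixing flow is ergodic. A stable stream is a \emph{fixed point} if $S'$ has the law of $S$.

For a prompt server $D'$ has stochastic intensity $a'(t-)$, so that
\begin{equation}\label{E:promptload}
P(a'(0)=1)=\lambda.
\end{equation}
For either server, rings with $a=0$ and an empty queue have intensity $1-\rho-\lambda>0$, and therefore
\begin{equation}\label{E:blank}
P(a(0)=a'(0)=0)>0.
\end{equation}

A \emph{line} consists of stations $1,2,\dots$ of the same kind with independent clocks. We put $S_0=S$. Station $j$ is fed by $S_{j-1}$, and has queue $Q_j$ and output $S_j=(a_j,D_j)$. Let $c_j$ be the rate at which $S_j$ switches on. Server $j$ can switch on only at an instant when $S_{j-1}$ switches off. If it fails to do so at such an instant, we speak of a \emph{loss} at station $j$. This can happen only to a prompt server. Losses at station $j$ have intensity $c_{j-1}-c_j$. Hence $c_j\le c$, and the total intensity of losses in the line is at most $c$.

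Now fix $n\ge2$ and suppose that $S_0,\dots,S_{n-1}$ are stable. The process
\[
X=(a_0,Q_1,a_1,\dots,Q_n,a_n)
\]
is stationary, though not in general Markov. It takes values in the countable set $\Omega_n$ defined by the following constraints: $a_{j-1}a_j=0$; $Q_j=0$ if $a_{j-1}=a_j=0$; and, in the prompt case, $Q_j\ge1$ if $a_j=1$. Let $\pi$ be the law of $X(0)$.

A \emph{move} is a pair $(x,j)$ with $x\in\Omega_n$, $1\le j\le n$ and $a_j=1$ in $x$. We write $\tau_jx$ for the state that results from a ring of clock $j$. There are two types of move.

In a \emph{service}, server $j$ passes on a customer and stays on. We call a service \emph{regular} if $j<n$.

In a \emph{shift}, server $j$ switches off. A prompt server passes on its last customer as it does so. Then server $j+1$ switches on, which stops server $j+2$ if that was on, and so forth. Let $k\le n$ be maximal with $a_j=a_{j+2}=\dots=a_k=1$ in $x$. We call the shift \emph{regular} if $k\le n-2$ and it causes no loss. In that case servers $j,j+2,\dots,k$ switch off, servers $j+1,j+3,\dots,k+1$ switch on, and no other server switches.

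Write $\sum_{\rm reg}$ for a sum over all regular moves, and set
\[
\mathcal E_n=\sum\nolimits_{\rm reg}\left(\sqrt{\pi(x)}-\sqrt{\pi(\tau_jx)}\right)^2.
\]
The letter $C$ will denote absolute constants.

\begin{lemma}[Entropy production]\label{L:entropy}
For either kind of server,
\[
\mathcal E_n\le C(1+c)\log n.
\]
\end{lemma}

\begin{proof}
Let $A(x)=a_1+\dots+a_n$ be the number of moves out of $x$, and let $I(x)$ be the number of those which are not regular. We begin with two counting facts.

First, at most $A(y)$ regular moves lead into a given state $y$. To see this, give a service at $j$ the label $i=j$, and a shift the label $i=k+1$. In both cases $a_i=1$ in $y$. After a service, $Q_{i+1}\ge1$. After a shift, $Q_{i+1}=0$, because $a_{k+1}=a_{k+2}=0$ before the shift. So $y$ and $i$ determine the type of the move. For a shift they also determine $j$: since $a_{j-1}=0$, the index $j+1$ is the least one with $a_{j+1}=a_{j+3}=\dots=a_i=1$ in $y$. Thus the move can be recovered from $y$ and its label.

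Second, an irregular move is a service at station $n$, or causes a loss, or switches server $n$. These events have intensities at most $1$, $c$ and $2c$. Hence
\begin{equation}\label{E:irregular}
\sum_x\pi(x)I(x)\le1+3c.
\end{equation}
The remaining jumps of $X$ are caused by $S_0$ and have intensity at most $1+2c$.

Next we smooth $\pi$. Join two states if a move or an event of $S_0$ can take one to the other. Such a transition changes $(Q_1,\dots,Q_n)$ by one of $n+2$ vectors, and flips the $a_j$ on an interval of indices, possibly empty. So the resulting graph has degrees at most $\Delta=2(n+2)^3$. Let $\theta=1/(2n\Delta)$ and $\ell=\log(1/\theta)\le C\log n$, and put
\[
F(x)=\sum_y\pi(y)\,\theta^{\operatorname{dist}(x,y)}.
\]
We discard the components of the graph on which $\pi$ vanishes. Then $F>0$,
\begin{equation}\label{E:smooth}
F\ge\pi,\qquad \sum_x(F(x)-\pi(x))\le\sum_{k\ge1}(\Delta\theta)^k\le\frac1n,
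\end{equation}
and $\log F$ changes by at most $\ell$ along each edge.

The variable $\log F(X(1))-\log F(X(0))$ is integrable, since $X$ jumps with finite intensity. Its mean is zero, as one sees by truncating $\log F$ and using stationarity and dominated convergence. The clocks have stochastic intensity one, so separating the regular moves from the other jumps gives
\[
\sum\nolimits_{\rm reg}\pi(x)\log\frac{F(x)}{F(\tau_jx)}\le(2+5c)\,\ell.
\]
By \eqref{E:smooth}, replacing $\pi(x)$ by $F(x)$ adds at most $\ell$ to the left side. The two counting facts and \eqref{E:smooth} also give
\[
\sum\nolimits_{\rm reg}\bigl(F(x)-F(\tau_jx)\bigr)\ge-\sum_xF(x)I(x)\ge-(2+3c).
\]
Now $s\log(s/t)\ge(\sqrt s-\sqrt t)^2+s-t$ for all $s,t>0$. Therefore
\[
\sum\nolimits_{\rm reg}\left(\sqrt{F(x)}-\sqrt{F(\tau_jx)}\right)^2\le(3+5c)\,\ell+2+3c.
\]

Finally, $h=\sqrt F-\sqrt\pi$ satisfies $h\ge0$ and $h^2\le F-\pi$. Each state is the start of at most $n$ regular moves and the end of at most $n$. Hence $\sum_{\rm reg}(h(x)-h(\tau_jx))^2\le2$, and the lemma follows from the triangle inequality.
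\end{proof}

We also need an inequality for grids. It uses the well-known fact that the effective resistance between any two vertices of an $L\times L$ grid, $L\ge2$, is at most $C\log L$, cf. \cite[Chapter 9]{LP}. For a function $f$ on a graph, let $\mathcal D(f)$ be the sum of its squared increments along the edges.

\begin{lemma}\label{L:grid}
Let $L\ge2$, let $\Gamma$ be the product of two paths with at most $L$ vertices each, and let $o\in\Gamma$. Then for every $f:\Gamma\to\mathbb R$,
\[
\sum_{x\in\Gamma}f(x)^2\le2L^2f(o)^2+CL^2\log L\cdot\mathcal D(f).
\]
\end{lemma}

\begin{proof}
Let $\Gamma$ have sides $m\le m'$. Pull $f$ back to the $L\times L$ grid by the surjection $(i,j)\mapsto(\lceil im/L\rceil,\lceil jm'/L\rceil)$. Each edge of the large grid is mapped to an edge or a vertex, and each edge of $\Gamma$ has at most $2L/m$ preimages. The resistance bound therefore gives
\[
(f(x)-f(o))^2\le C(L/m)\log L\cdot\mathcal D(f).
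\]
Now sum over the $mm'\le mL$ vertices $x$.
\end{proof}

\section{Lingering servers}\label{S:linger}

For $u>0$ and $0<\eta<1$, put
\[
v=u+1-\eta,\qquad d=u/v<1.
\]
Let $S(u,\eta)$ be the stream in which $a$ is the stationary Markov chain with rate $u$ from $0$ to $1$ and rate $v$ from $1$ to $0$, and in which, given $a$, the process $D$ is Poisson with intensity $\eta a(t)$. For this stream
\begin{equation}\label{E:params}
\rho=\frac u{u+v}<\frac12,\qquad\lambda=\eta\rho,\qquad c=\frac{uv}{u+v}.
\end{equation}
In particular it is stable.

\begin{theorem}[Output theorem]\label{T:burke}
The stream $S(u,\eta)$ is a fixed point of the lingering server. In a line of lingering servers fed by it, the state at a fixed time has the following law. The sequence $a_0,a_1,\dots$ is a stationary Markov chain which goes from $1$ to $0$ with probability one, and from $0$ to $1$ with probability $d$. Given this sequence the $Q_j$ are independent. They vanish if $a_{j-1}=a_j=0$, and otherwise take the value $q\ge0$ with probability $(1-\eta)\eta^q$. In particular
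\[
\mathbb E[Q_j]=\frac{2\lambda}{1-\eta}.
\]
\end{theorem}

\begin{proof}
We use time reversal, as in Reich's proof of Burke's theorem \cite{Reich}. The triple $(a,Q,a')$ is an irreducible Markov chain on the states $U_q=(1,q,0)$ and $W_q=(0,q,1)$, $q\ge0$, together with $O=(0,0,0)$. Its nonzero jump rates are
\begin{align*}
G(U_q,U_{q+1})&=\eta, & G(U_q,W_q)&=v, & G(O,U_0)&=u,\\
G(W_{q+1},W_q)&=1, & G(W_q,U_q)&=u, & G(W_0,O)&=1.
\end{align*}
Define a probability measure by
\[
\pi(U_q)=\pi(W_q)=\rho(1-\eta)\eta^q,\qquad\pi(O)=1-2\rho=\rho(1-\eta)/u.
\]
Let $\sigma$ exchange $U_q$ with $W_q$ and fix $O$. Inspection of the six rates shows that
\[
\pi(x)G(x,y)=\pi(y)G(\sigma y,\sigma x),\qquad x\ne y.
\]
Moreover $x$ and $\sigma x$ have the same total jump rate, because $\eta+v=1+u$. Summing over $x$ shows that $\pi$ is stationary. The identity then says that $(a',Q,a)$, run backward in time, has the law of $(a,Q,a')$.

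Reversal of time turns departures into arrivals. So the reversal of $S'$ has the law of $S(u,\eta)$. Since $S(u,\eta)$ is reversible, it is a fixed point. Furthermore, the future of $S$ is independent of $(Q(0),a'(0))$ given $a(0)$. By reversal,
\begin{equation}\label{E:past}
\text{the past of $S'$ is independent of $(a(0),Q(0))$ given $a'(0)$.}
\end{equation}

For the line, evaluate all variables at time $0$, and put $X^j=(a_0,Q_1,\dots,Q_j,a_j)$. Suppose that the past of $S_j$ is independent of $X^j$ given $a_j$; this is trivial for $j=0$. The pair $(Q_{j+1},a_{j+1})$ and the past of $S_{j+1}$ are functions of the past of $S_j$ and of a new clock. Hence they too are jointly independent of $X^j$ given $a_j$. With \eqref{E:past}, this yields the induction hypothesis for $j+1$. It also shows that the law of $(Q_{j+1},a_{j+1})$ given $X^j$ is the law of $(Q,a')$ given $a=a_j$ under $\pi$. As $\rho/(1-\rho)=d$, this is the asserted law.
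\end{proof}

It is convenient to read a state as a sequence of \emph{tiles}. A station $j$ with $a_{j-1}=a_j=0$ is a \emph{blank}, written $\circ$. If $a_j=1$, then stations $j$ and $j+1$ form a \emph{pair}, written $(Q_j,Q_{j+1})$, whose \emph{load} is $Q_j+Q_{j+1}$. When $a_{j-1}=0$, the stations $j,j+1,\dots$ are partitioned into tiles. Theorem \ref{T:burke} says that, given $a_0=0$, the tiles are independent with law
\begin{equation}\label{E:tiles}
p(\circ)=1-d,\qquad p(r,s)=d(1-\eta)^2\eta^{r+s}.
\end{equation}

\begin{theorem}[Uniqueness]\label{T:unique}
Every stable stream which is a fixed point of the lingering server is $S(u,\eta)$ for some $u>0$ and $0<\eta<1$.
\end{theorem}

\begin{proof}
Feed an infinite line with the fixed point $S$. All the $S_j$ have the same law, and the sequence of processes $(S_j,Q_{j+1})$, $j\ge0$, is stationary in $j$.

\emph{Step 1: the densities along the line are constant.} By the ergodic theorem, the limits
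\[
\bar a(t)=\lim_n\frac1n\sum_{j=1}^na_j(t),\qquad\bar q(t)=\lim_n\frac1n\sum_{j=1}^nQ_j(t)\in[0,\infty]
\]
exist almost surely for each $t$. Between times $0$ and $t$, the second sum changes by the number of points of $D_0$ minus that of $D_n$. As there are no losses, the first sum changes by the number of switch-offs of $S_0$ minus that of $S_n$. These changes are bounded in $L^1$ uniformly in $n$. Hence $\bar a(t)=\bar a(0)$ and $\bar q(t)=\bar q(0)$ almost surely.

The input and the clocks are jointly ergodic under time shifts, so $\bar a$ and $\bar q$ are constants. In particular $\bar a=\rho$. It follows that at each fixed time the blanks have density $1-2\rho$ almost surely. This density is positive by \eqref{E:blank}.

\emph{Step 2: probabilities of words.} Let $w$ be a finite word of tiles covering $m$ stations. Let $E_j(w)$ be the event that, at time $0$, $a_{j-1}=0$ and the tiles from station $j$ onward begin with $w$. Its probability $P(w)$ does not depend on $j$. Suppose $w'$ is obtained from $w$ by one of the substitutions
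\begin{align}
(r+1,s)&\to(r,s+1),\label{E:m1}\\
(0,r)\,\circ&\to\circ\,(r,0),\label{E:m2}\\
(0,r)(s,s')\,\circ&\to\circ\,(r,s)(s',0).\label{E:m3}
\end{align}
Each substitution is the effect of a ring at the first station involved. So there is an offset $i$ such that, whenever $j+m-1\le n$, the map $\tau_{j+i}$ is a bijection from $E_j(w)\subset\Omega_n$ onto $E_j(w')$, and all these moves are regular. By the triangle inequality in $\ell^2$,
\[
\left(\sqrt{P(w)}-\sqrt{P(w')}\right)^2\le\sum_{x\in E_j(w)}\left(\sqrt{\pi(x)}-\sqrt{\pi(\tau_{j+i}x)}\right)^2.
\]
Different values of $j$ involve different clocks. Summing over $j$ and using Lemma \ref{L:entropy}, we get
\[
(n-m+1)\left(\sqrt{P(w)}-\sqrt{P(w')}\right)^2\le C(1+c)\log n.
\]
Letting $n\to\infty$ gives $P(w)=P(w')$.

We may use the substitutions in both directions. By \eqref{E:m1}, only the load of a pair matters. By \eqref{E:m2}, a blank commutes with a pair. By \eqref{E:m3}, two consecutive pairs followed by a blank can share their total load in any way. So for words containing a blank, $P(w)$ depends only on three counts: the numbers of blanks, of pairs and of customers. The same is then true for all words. Indeed, by Step 1 we have $P(w)=\sum_zP(wz\circ)$, where $z$ runs over all words without blanks, including the empty word.

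\emph{Step 3: the state at time $0$.} Given $a_0=0$, the tiles are exchangeable by Step 2. By de Finetti's theorem they are conditionally independent with some random law $p$. Write $p(w)$ for the product of $p$ over the tiles of $w$. If $w$ and $w'$ have the same three counts, then so do $ww$, $ww'$ and $w'w'$. Hence $\mathbb E[(p(w)-p(w'))^2]=0$. Applying this to words of one and of two pairs, we find that almost surely
\[
p(r,s)=\varphi(r+s),\qquad\varphi(r)\varphi(s)=\varphi(0)\varphi(r+s)
\]
for a random function $\varphi$.

Let $d=1-p(\circ)$. The law of large numbers gives $d/(1+d)=\bar a=\rho$, so $d$ is a constant in $(0,1)$. It follows that $\varphi(0)>0$, and that $p$ has the form \eqref{E:tiles} for some $\eta\in[0,1)$. A second use of the law of large numbers gives $\bar q=2\rho\eta/(1-\eta)$. So $\eta$ is constant as well, and $\eta>0$ because $\lambda>0$.

Put $u=d(1-\eta)/(1-d)$, so that $u/v=d$ and $u/(u+v)=\rho$. On the event $a_0=0$, the state of our line at time $0$ has the same law as for the line fed by $S(u,\eta)$. Both laws are stationary in $j$, and $a_1=1$ implies $a_0=0$. Hence they also agree on the event $a_0=1$.

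\emph{Step 4: the state determines the stream.} Couple the lines fed by $S$ and by $S(u,\eta)$ so that they have the same state at time $0$ and the same clocks afterwards. This is possible because the later rings are independent of the input and of the state at time $0$.

Fix $0<T<1-2\rho$. Let $V_j$ be the larger of the numbers of switches of server $j$ during $(0,T]$ in the two lines. Let $R_j$ be the number of rings of clock $j$ in that interval, and let $m_j$ indicate that station $j$ is blank at time $0$. Every switch of server $j$ is caused by one of its own rings or by a switch of $S_{j-1}$. If $m_j=1$, the first switch of $S_{j-1}$ leaves server $j$ off. Therefore
\[
V_j\le\max(0,V_{j-1}-m_j)+R_j.
\]
The averages of $R_j-m_j$ converge to $T-(1-2\rho)<0$. If $V_j\ge1$ for all large $j$, the inequality would force $V_j\to-\infty$. So almost surely $V_j=0$ for infinitely many $j$.

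For such a $j\ge1$, either server $j$ is off throughout $[0,T]$ in both lines, or it is on throughout in both and every ring is a departure. In each case the two versions of $S_j$ agree on $[0,T]$. Then so do all stations beyond $j$.

At time $T$ the two states therefore agree beyond some station, and blanks again have density $1-2\rho$. We can repeat the argument on $(T,2T]$, and so on. Thus for each $t$, the probability that the two versions of $S_j$ differ on $[0,t]$ tends to zero as $j\to\infty$. Their laws are those of $S$ and $S(u,\eta)$ for every $j$, so these laws are equal.
\end{proof}

\section{Prompt servers}\label{S:prompt}

If $S$ is stable and $\lambda<1/2$, then by \eqref{E:promptload} every stream in a line of prompt servers is stable. So every queue has a stationary regime. The next result shows that the queues nevertheless grow along the line. The reason is that two nearby pairs with small loads can be brought to a loss by a short sequence of regular moves, while the total intensity of losses is bounded.

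\begin{theorem}[Growth of the queues]\label{T:prompt}
Feed a line of prompt servers with a stable stream for which $\lambda<1/2$. There is $\kappa>0$, depending only on $\lambda$ and $c$, such that for all sufficiently large $n$,
\begin{equation}\label{E:growth}
\sum_{j=1}^nP\left(Q_j>\frac{\kappa\sqrt n}{\log n}\right)\ge\frac{\lambda n}8.
\end{equation}
In particular, the mean time that a customer spends in the first $n$ stations is at least $\kappa n^{3/2}/(8\log n)$.
\end{theorem}

\begin{proof}
Let $K=\lceil4/\lambda\rceil$, let $q\ge1$ be an integer, and put $B=\sum_{j\le n}P(Q_j>q)$. For $x\in\Omega_n$, list in increasing order the indices in $\{1,\dots,n-1\}$ whose servers are on. Call an index $j$ of the list \emph{good} if it has a predecessor $i$ in the list with
\[
j-i\le K,\qquad Q_i,\ Q_{i+1},\ Q_j,\ Q_{j+1}\le q.
\]
By \eqref{E:promptload}, the list has mean length $\lambda(n-1)$. At most one index lacks a predecessor, at most $n/K$ indices violate the first condition, and each queue longer than $q$ spoils at most two indices. Hence
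\begin{equation}\label{E:good}
\mathbb E[\text{number of good indices}]\ge\tfrac34\lambda n-2-2B.
\end{equation}

Let $j$ be good for $x$. Let $s,s'\in[1,2q]$ be the loads of the pairs at $i$ and $j$. Let $h\ge0$ be the last index before $i$ with $a_h=1$, and put $h=-\infty$ if there is none. Define $\Gamma$ as the set of states obtained from $x$ by the following two operations.
\begin{itemize}
\item Replace the pair at $i$ by blanks. Then place a pair of load $s$ at stations $i',i'+1$, where $\max(1,j-K,h+2)\le i'\le j-2$ and $Q_{i'}\ge1$.
\item Divide the load $s'$ between stations $j$ and $j+1$ in any way with $Q_j\ge1$.
\end{itemize}
We regard $\Gamma$ as labelled by $j$. It can be reconstructed from $j$ and any one of its states. So two such sets with the same label are equal or disjoint.

A ring at $i'$ lowers $Q_{i'}$ by one if $Q_{i'}\ge2$. If $Q_{i'}=1$ and $i'\le j-3$, it replaces the pair by the pair $(s,0)$ at $i'+1$. A ring at $j$ lowers $Q_j$ by one if $Q_j\ge2$. All these moves are regular. They make $\Gamma$ a product of two paths, each with at most $L=2Kq$ vertices. A given regular move is an edge of at most two of these labelled grids, since the label is either the station that rings or the next one whose server is on.

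Let $o_\Gamma\in\Gamma$ be the state with $i'=j-2$, $Q_{j-2}=1$ and $Q_{j+1}=0$. In this state a ring at $j-2$ starts server $j-1$ and stops server $j$, and server $j+1$ has nobody to serve. This is a loss. Different labelled grids give different moves $(o_\Gamma,j-2)$, so
\[
\sum_\Gamma\pi(o_\Gamma)\le c.
\]
Apply Lemma \ref{L:grid} to $f=\sqrt\pi$ on each grid and sum. The left side of \eqref{E:good} is at most $\sum_\Gamma\pi(\Gamma)$. Hence, by Lemma \ref{L:entropy},
\begin{align*}
\tfrac34\lambda n-2-2B&\le2L^2c+CL^2\log L\cdot\mathcal E_n\\
&\le C(1+c)K^2q^2\log(2Kq)\log n.
\end{align*}

Take $q=\lfloor\kappa\sqrt n/\log n\rfloor$. For large $n$ the right side is at most $C(1+c)K^2\kappa^2n$. We choose $\kappa$ so that this equals $\lambda n/4$. Then $2B\ge\lambda n/2-2$, which gives \eqref{E:growth} for large $n$. The last assertion follows from Little's law.
\end{proof}

\begin{corollary}
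No stable stream is a fixed point of the prompt server.
\end{corollary}

\begin{proof}
A fixed point has $\rho=\lambda$ by \eqref{E:promptload}, so stability gives $\lambda<1/2$. All the $Q_j$ then have the law of one finite random variable. The left side of \eqref{E:growth} is therefore $o(n)$, a contradiction.
\end{proof}

\section{An example from microtubule dynamics}\label{S:example}

Consider first a station fed by $S(u,\eta)$. Its queue is a two-state polymer with growth rate $\eta$, catastrophe rate $v$, shrinkage rate $1$ and rescue rate $u$, and the definition of $v$ is the relation \eqref{E:rates}. Both variables in \eqref{E:lindley} are now geometric:
\[
P(N_1\ge k)=\left(\frac\eta{1+u}\right)^k,\qquad P(M_1\ge k)=\left(\frac1{1+u}\right)^k.
\]
Rescues occur at a constant rate while $a=0$. So the stationary length $Z$ at a rescue has the law of $Q$ given $a=0$, and Theorem \ref{T:burke} gives
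\[
\mathbb E\left[s^Z\right]=1-d+d\,\frac{1-\eta}{1-\eta s}.
\]
This is the Khintchine-Pollaczek formula of \cite{Bauer} in the case where both tails are geometric. In a line of lingering servers it holds at every station.

For a numerical instance take $u=\eta=1/2$, so that $\lambda=1/6$. A customer needs on average time $4n$ to pass through $n$ lingering stations. With the same input and prompt servers, the mean time is at least of order $n^{3/2}/\log n$.

Now let the input be the one in \cite{Bauer}: the busy indicator and the departures of an M/M/1 queue with mean inter-arrival time $\alpha$ and mean service time $\beta<\alpha$. The unit of time is the mean dissociation time $\gamma$. Then
\[
\lambda=\frac1\alpha,\qquad\rho=\frac\beta\alpha,\qquad c=\frac{\alpha-\beta}{\alpha^2},
\]
and stability is Bauer's condition $\beta+1<\alpha$. Suppose that this holds and that $\alpha>2$. Then Theorem \ref{T:prompt} applies. Every queue in a line of prompt copies of the second server is stable, but the mean delay per station is unbounded, however light the traffic.

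Lingering servers conserve both $\lambda$ and $c$, and exactly one fixed point has the same values of these two rates. Indeed, by \eqref{E:params} its probability $\rho_*$ of being on must satisfy
\[
c(1-2\rho_*)=(\rho_*-\lambda)(1-\rho_*),\qquad\lambda<\rho_*<\tfrac12.
\]
On this interval the left side decreases to zero and the right side increases from zero, so there is a unique solution. The parameters are then $\eta=\lambda/\rho_*$ and $u=c/(1-\rho_*)$.

It is natural to expect that the outputs of a long lingering line converge to this fixed point, in analogy with \cite{MountfordPrabhakar}. We have not proved this. Nor do we know the true order of the delay in a prompt line, for which Theorem \ref{T:prompt} gives only a lower bound.

\end{document}
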